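# Exact recovery of arbitrary scenes from known orientations and corrupted point correspondences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let cameras and structure points lie in $\mathbb R^d$. The directions between them are observed along the edges of a bipartite graph, and an adversary replaces a fraction of the observations at each vertex. Known recovery guarantees assume that the scene is random or well conditioned. We prove that one semidefinite program succeeds with no assumption on the geometry. On any sufficiently good expander, it recovers every scene exactly from a fraction of corruptions that is within an absolute constant factor of the best possible for that scene. If no two cameras and two points are coplanar, it tolerates any fraction below $1/12$ in $\mathbb R^3$. For scenes in general position in high dimension, it approaches the optimal fraction $1/4$. At a smaller constant fraction, it also survives adversarial occlusion of most of the edges. Recovery is stable under noise and takes polynomial time, however ill conditioned the scene is.

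## 1 Introduction

Structure from Motion reconstructs cameras and a scene from points matched across images. Once the camera orientations are known, each matched image point gives the direction between a camera and a structure point. A false match gives a meaningless direction. Hand, Lee and Voroninski [11] proposed to recover all cameras and points from these directions at once, and such a step is now used in practice [17]. They proved that the convex program ShapeFit does so exactly for Gaussian locations in high dimension, on a dense Erdős–Rényi graph. They studied dimension three by simulation.

Guarantees in $\mathbb R^3$ are known for the related problem of $n$ Gaussian cameras with directions observed along $G(n,p)$.

- ShapeFit tolerates $O(np^5/\log^3n)$ corrupted edges per vertex [10].
- Least unsquared deviations tolerates $O(np^{7/3}/\log^{9/2}n)$ when $p\gtrsim(\log n/n)^{1/3}$ [14].
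- The cycle test in Cycle-Sync tolerates $O(np/\sqrt{\log n})$ when $p\gtrsim(\log n/n)^{1/2}$ [15].

These results need many short cycles, and they allow only a vanishing fraction of corruptions.

Like [11], they also need quantitative control of angles or ratios of distances. Real scenes contain distant backgrounds, tight clusters and cameras that move along a line, so this control is often missing. The restriction is not an artifact of the proofs: ShapeFit can fail on a scene in general position because of a single false match (Section 3).

In this paper we remove the geometric assumptions. Every scene can be balanced by a change of coordinates, but that change depends on the unknown scene. We use a convex program whose constraints do not depend on coordinates, so the balancing is needed only in the proof.

Several ingredients are borrowed.

- Balancing goes back to Barthe [2] and Forster [7], and its block version is a form of operator scaling [8]. Diakonikolas, Park and Tzamos [6] used it for exact regression with outliers. In their setting it can be computed from uncorrupted covariates.
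- Lifting indicator variables for outliers is standard in sum-of-squares estimation [12].
- The tensor structure of complete bipartite frameworks is due to Bolker and Roth [3].
- Our last decoding stage resembles that of Sipser and Spielman [18]. Our bound on the number of large singular values uses a squaring argument in the style of [1, 5].

Rigidity of expanders at *generic* configurations, without corruptions, is studied in [13].

### 1.1 Problem formulation

Let $G$ be a bipartite graph without isolated vertices. Its vertex set $V$ consists of $n_\ell$ cameras $i\in V_\ell$ and $n_s$ structure points $j\in V_s$, and its edge set is $E=E_g\sqcup E_b$. A *configuration* is a vector $x=(x_u)\in(\mathbb R^d)^V$, where $d\ge2$. The unknown *scene* $x^0$ is a configuration in which adjacent vertices have different locations. We observe unit vectors $v_{ij}$ for $ij\in E$, where
$$v_{ij}=v^0_{ij}:=\frac{x^0_i-x^0_j}{|x^0_i-x^0_j|}\quad\text{for }ij\in E_g,\qquad v_{ij}\text{ is arbitrary for }ij\in E_b.\tag{1}$$
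The corruption has *level* $\gamma$ if each vertex $u$ meets at most $\gamma\deg u$ edges of $E_b$. We seek $x^0$ up to translation and positive scale, so we take $\sum_ux_u^0=0$.

The following number measures how much corruption a given scene can bear.

**Definition 1.** A configuration $x$ *violates* a pair $ij$ if $x_i-x_j$ is not a multiple of $x^0_i-x^0_j$. It is *trivial* if $x_u=\alpha x_u^0+w$ for all $u$, for some $\alpha\in\mathbb R$ and $w\in\mathbb R^d$. The *margin* of the scene on $G$ is
$$\delta=\min_{x\text{ nontrivial}}\ \max_{u\in V}\ \frac{\#\{\text{edges at }u\text{ violated by }x\}}{\deg u}.$$

Up to rounding, the observations determine the scene precisely when $\gamma<\delta/2$ (Proposition 1). The margin involves no angles or distances.

For a quadratic form $q(x)=x^{\mathsf T}Qx$, write $Z[q]=\operatorname{tr}(QZ)$. For an edge $e=ij$, let $r_e(x)=|P_{v_{ij}^\perp}(x_i-x_j)|^2$. We solve the following program over symmetric matrices $Z$ and $Z_e$, $e\in E$, of size $d|V|$:
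$$\begin{aligned}\text{minimize}\quad&\sum_{e\in E}(Z-Z_e)[r_e]\\ \text{subject to}\quad&0\preceq Z_e\preceq Z\quad(e\in E),\qquad\sum_{e\ni u}Z_e\preceq\gamma\deg(u)\,Z\quad(u\in V),\\&\operatorname{tr}Z=1,\qquad Z\text{ annihilates translations.}\end{aligned}\tag{2}$$
If $Z=xx^{\mathsf T}$ and each $Z_e$ is $0$ or $Z$, this is least squares after trimming a $\gamma$ fraction of the edges at each vertex. For $\gamma=0$ it is a spectral method of the kind used in [4]. The true scene gives the feasible point
$$Z=Z^0:=x^0(x^0)^{\mathsf T}/|x^0|^2,\qquad Z_e=Z^0\text{ on }E_b,\qquad Z_e=0\text{ on }E_g.$$

**Definition 2.** Program (2) *recovers the scene at level* $\gamma>0$ if the following hold for every corruption of level $\gamma$.

1. Every minimizer has $Z=Z^0$.
2. If each good observation is perturbed by at most $\sigma$, every minimizer has $\|Z-Z^0\|_F\le K'\sigma$. The constant $K'$ does not depend on $\sigma$ or on the corruption.
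3. If $\gamma$ is rational and the directions in (1) are given by rational vectors, the scene can be computed exactly in time polynomial in the input length.

### 1.2 Main result

**Theorem 1.** *For each $\varepsilon\in(0,1/4)$ there is a constant $C_\varepsilon$ with the following property. Let $n=\min(n_\ell,n_s)$ and $N=\max(n_\ell,n_s)\ge2$. Let $G_0$ be a bipartite Erdős–Rényi graph with edge probability $p\ge C_\varepsilon\log N/n$. With probability at least $1-4/N$, simultaneously for all $d\ge2$ and all scenes, program (2) recovers the scene at level $\gamma$ in each of these cases:*

*(a) $G=G_0$, the margin satisfies $\delta\ge\varepsilon$, and $\gamma\le\delta/25$.*

*(b) $G=G_0$, $d\ge3$, no two cameras and two structure points are coplanar, and $\gamma\le\frac1{12}-\varepsilon$.*

*(c) $G=G_0$, $8/\varepsilon\le d+1\le np/2$, every $d+1$ locations are affinely independent, and $\gamma\le\frac14-\varepsilon$.*

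*(d) $G$ is any subgraph of $G_0$ that keeps at least a fraction $\rho\ge\varepsilon$ of the edges at each vertex, the margin on $G$ satisfies $\delta\ge\varepsilon$, and $\gamma\le\rho\delta^3/5000$.*

The scene may be chosen after the graph is drawn.

Case (a) is the central statement. Whenever any method can recover a scene at a constant level, program (2) recovers it at about $2/25$ of that level. Case (b) keeps only the qualitative form of Condition 4 in the deterministic theorem of [11], and it allows collinear cameras. Case (c) is asymptotically optimal by Proposition 1. Case (d) allows visibility to depend arbitrarily on the geometry, and with $p=1$ it covers all dense graphs.

The theorem also applies to the camera-only problem of [10, 14, 15]. Keeping the edges across a fixed bisection retains about half of the edges at each vertex. So (b) gives recovery at level $1/25$ on $G(n,p)$ with $p\ge C\log n/n$, for every configuration in $\mathbb R^3$ with no four locations coplanar.

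Theorem 1 follows from a deterministic result for expanders. That result includes graphs of bounded degree and large girth [16], in which no two cameras share two points.

### 1.3 Organization of the paper

Section 1.4 fixes notation. Section 2 states the deterministic theorem and proves both theorems. Section 3 gives the limits of recovery.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean and Frobenius norms. The *weight* of a vertex is $\mu_u=\deg u/|E|$, so each side of $G$ has total weight one. The form $r_e^0$ is $r_e$ with $v^0_{ij}$ in place of $v_{ij}$. A *functional* is a real linear function of the configuration $x$. Given a feasible point of (2), put
$$\|f\|=Z[f^2]^{1/2},\qquad J^0=\sum_{e\in E_g}(Z-Z_e)[r^0_e].$$
The seminorm $\|\cdot\|$ comes from a semi-inner product on functionals.

## 2 Proofs

We show that a feasible point with small $J^0$ is close to $Z^0$. The argument rests on four facts.

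- Every scene can be balanced (Lemma 4).
- In balanced coordinates, an expander leaves only a bounded number of degrees of freedom (Lemma 9, and Case (d) in Section 2.7).
- Trimming can hide neither a spectral gap nor the violation of many edges within a space of bounded dimension (Lemmas 5 and 6).
- Control of most vertices spreads to all vertices by triangulation (Lemma 8).

### 2.1 Deterministic recovery theorem

**Definition 3.** Let $\mathbf A$ be the biadjacency matrix of $G$, and let $D_\ell,D_s$ be the diagonal matrices of degrees. Then $G$ is a *$\lambda$-expander* if the second singular value of $D_\ell^{-1/2}\mathbf AD_s^{-1/2}$ is at most $\lambda$ and all degrees are at least $1/\lambda$.

In a $\lambda$-expander, $|E|\ge\deg(u)/\lambda$, so $\mu_u\le\lambda$. Let $f$ and $g$ be vector-valued functions on $V_\ell$ and $V_s$, with $\mu$-means $\bar f$ and $\bar g$. The spectral bound gives
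$$\Big|\frac1{|E|}\sum_{ij\in E}\langle f_i,g_j\rangle-\langle\bar f,\bar g\rangle\Big|\le\lambda\Big(\sum_i\mu_i|f_i|^2\sum_j\mu_j|g_j|^2\Big)^{1/2},\tag{3}$$
$$\sum_i\mu_i\Big|\frac1{\deg i}\sum_{j\sim i}g_j-\bar g\Big|^2\le\lambda^2\sum_j\mu_j|g_j|^2.\tag{4}$$
The same holds with the sides exchanged.

Call a constant *tame* if it depends only on $G$, the scene and the parameters $\delta,\varepsilon,\rho$, and if its logarithm is polynomially bounded in $|V|$, $d$ and the bit length of $x^0$ whenever $x^0$ has integer coordinates. By Cramer's rule, the reciprocal of the least nonzero singular value of an integer matrix of polynomial bit length is tame.

**Theorem 2.** *Suppose that $\gamma>0$ and that one of the following holds.*

*(a) $G$ is a $\lambda$-expander, $\lambda\le\delta^{3/2}/2500$, and $\gamma\le\delta/25$.*

*(b) $G$ is a $\lambda$-expander, $\lambda\le\varepsilon^{3/2}/20$, $d\ge3$, any two cameras and two structure points are affinely independent, and $\gamma\le\frac1{12}-\varepsilon$.*

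*(c) $G$ is a $\lambda$-expander with degrees at least $d+1\ge8/\varepsilon$, $\lambda\le\varepsilon^{3/2}/20$, every $d+1$ locations are affinely independent, and $\gamma\le\frac14-\varepsilon$.*

*(d) $G$ is a subgraph of a $\lambda$-expander $G_0$ on $V$, $\deg u\ge\rho\deg_{G_0}u$ for all $u$, $\lambda\le\rho\delta^2/50$, and $\gamma\le\rho\delta^3/5000$.*

*Then there is a tame $K$ such that, for every $E_b$ of level $\gamma$, every feasible point of (2) satisfies*
$$1-\operatorname{tr}(ZZ^0)\le KJ^0.\tag{5}$$

We first check that this inequality is what we need.

**Lemma 1.** *Under the conclusion of Theorem 2, program (2) recovers the scene at level $\gamma$.*

*Proof.* Since $\|Z\|_F\le1$, inequality (5) gives $\|Z-Z^0\|_F^2\le2KJ^0$.

Suppose that $|v_e-v_e^0|\le\sigma$ on $E_g$. Then $r^0_e\le2r_e+4\sigma^2|x|^2$ on $E_g$, and the true feasible point has objective at most $2\sigma^2|E|$. Thus every minimizer has $J^0\le8\sigma^2|E|$. This proves properties 1 and 2.

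For property 3, let $x$ be a centered unit vector that satisfies the good equations. It gives a feasible point with $Z=xx^{\mathsf T}$ and $J^0=0$, so it is a multiple of $x^0$. Hence $x^0$ spans the kernel of some of the input equations together with the centering equations. We may therefore scale $x^0$ to have integer coordinates of polynomial bit length, and then $\log K$ is polynomially bounded.

The feasible set is bounded. Within its affine hull, it contains a ball of radius $\gamma/\operatorname{poly}(d|V|)$ about the point where $Z$ is a multiple of the centering projector and $Z_e=\gamma Z/2$. So the ellipsoid method [9] finds a feasible point with objective at most $2^{-b}$ in time polynomial in $b$ and the input length. For polynomially large $b$, continued fractions recover the rational matrix $Z^0$ from $Z$. A majority of the observations fixes the sign of $x^0$. ∎

From now on, fix a feasible point. A functional $f$ is *negligible* if $\|f\|\le K\sqrt{J^0}$ for a tame $K$. It is *near* a space $W$ of functionals if it differs from an element of $W$ by a negligible functional. For vector-valued maps these terms apply coordinatewise.

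The constant $K$ may change from line to line. It is multiplied by a tame factor only polynomially many times. The hypotheses also give $1/|V|\le\lambda$, so the reciprocals of the parameters in each case are at most $|V|$.

Let $x^\perp$ be the component of $x$ orthogonal to the trivial configurations. Since $Z$ annihilates translations, $1-\operatorname{tr}(ZZ^0)=Z[|x^\perp|^2]$. Thus (5) says that $x^\perp$ is negligible.

### 2.2 Reduction to the plane

We will use repeatedly that a trivial configuration which vanishes at both ends of an edge is zero.

**Lemma 2.** *Suppose that all degrees exceed $1/\delta$, as they do in cases (a) and (d). Then at most $(1-\delta)\deg u$ edges at any vertex $u$ have true direction parallel to a given vector $z\ne0$.*

*Proof.* Let $x_u=z$, and let $x$ vanish elsewhere. This configuration is nontrivial because some edge misses $u$. At every other vertex it violates at most one edge, which is less than a $\delta$ fraction. So it violates at least $\delta\deg u$ edges at $u$, and these edges are not parallel to $z$. ∎

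In particular, the scene is not collinear in any of the four cases.

Index the coordinates of $\mathbb R^d$ by $0,\dots,d-1$. For a positive integer $s$, let $\Pi_sz=(\sum_as^az_a,\ \sum_as^{da}z_a)\in\mathbb R^2$. Then
$$\det(\Pi_sz,\Pi_sz')=\sum_{a,b}s^{a+db}(z_az'_b-z_bz'_a).\tag{6}$$
This is a polynomial in $s$ of degree less than $d^2$, whose coefficients are the $2\times2$ minors of $(z,z')$.

Call $s\le d^2(|V|^4+2^{|V|^2})$ *admissible* if $\Pi_s$ preserves the independence of every independent pair of differences of true locations. By (6), at least $d^22^{|V|^2}$ values are admissible. Since the scene is not collinear, an admissible $\Pi_s$ also keeps distinct locations distinct.

For an admissible $s$ and any camera–point pair $ij$, put
$$y_u=\Pi_sx_u,\qquad y^0_u=\Pi_sx_u^0,\qquad\Delta_{ij}=\det(y_i-y_j,\ y^0_i-y^0_j).$$
On edges, $\Delta_e^2\le Kr_e^0$. Therefore
$$(Z-Z_e)[\Delta_e^2]\le KJ^0\qquad(e\in E_g).\tag{7}$$
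Since $\log s$ is polynomially bounded, all our constants are tame uniformly in $s$.

**Lemma 3.** *Suppose that, for each admissible $s$, the functional $\Delta_{ij}$ is negligible for all $ij$ in a set $P_s$ of pairs. Then one of these sets, say $P$, has the following property. Every functional with tamely bounded coefficients that vanishes on all configurations violating no pair of $P$ is negligible.*

*Proof.* Some set $P$ occurs for $d^2$ values of $s$. Inverting the Vandermonde system (6) shows that all minors of $(x_i-x_j,\,x^0_i-x^0_j)$ with $ij\in P$ are negligible. The functional in question is a linear combination of these minors, with tamely bounded coefficients. ∎

### 2.3 Every scene can be balanced

The next lemma is a block form of the Barthe–Forster theorem. We include the potential argument because we need a bound on the transformation.

**Lemma 4.** *Let $H=\bigoplus_uH_u$ be an orthogonal sum of Euclidean spaces. Let $X_a\in H$ be finitely many nonzero vectors, with positive weights $\nu_a$ of total at most one. Let $\kappa_u>0$ and $0<\theta<1$. Suppose that, for all subspaces $U_u\subseteq H_u$,*
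$$\nu\Big\{a:X_a\not\perp\bigoplus_uU_u\Big\}\ge\sum_u\kappa_u\dim U_u.\tag{8}$$
*Then there is a block-diagonal $S$ with $\|S^{-1}\|\le1$ such that the components of the unit vectors $\xi_a=SX_a/|SX_a|$ satisfy*
$$\sum_a\nu_a\,\xi_{a,u}\xi_{a,u}^{\mathsf T}\succeq(1-\theta)\kappa_uI\qquad\text{for all }u.$$
*Moreover, $\log\|S\|\le2\log(R/b)/(\theta\min_u\kappa_u)$. Here $R=\max_a|X_a|$, and $2b\sqrt{\dim H}$ is the least singular value of any independent family of components $X_{a,u}$ lying in a single block.*

In all our applications, this bound makes $\|S\|$ tame.

*Proof.* We first strengthen (8). Given $U=\bigoplus U_u$, let $L_u$ be the span of the components $X_{a,u}$ over those $a$ with $|P_UX_a|\le b$. A unit vector in $L_u\cap U_u$ would have inner product at most $b$ in absolute value with each member of a basis of $L_u$ chosen from these components. This contradicts the definition of $b$. Hence $\dim L_u^\perp\ge\dim U_u$. Applying (8) to the spaces $L_u^\perp$ gives
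$$\nu\{a:|P_UX_a|>b\}\ge\sum_u\kappa_u\dim U_u.$$

Let $S$ be block diagonal with all singular values at least one. For $t\ge1$, let $U_u$ be spanned by the right singular vectors of $S_u$ with singular value at least $t$. Then $|SX_a|\ge t|P_UX_a|$, so $\nu\{a:|SX_a|>bt\}\ge\sum_u\kappa_u\dim U_u$. Integrate against $dt/t$ over $[1,\infty)$, using $|SX_a|\ge b$. The result is
$$\Phi(S):=\sum_a\nu_a\log\frac{|SX_a|^2}{b^2}-\sum_u\kappa_u\log\det(S_u^{\mathsf T}S_u)\ge0.$$

Start from $S=I$, where $\Phi\le2\log(R/b)$. If the conclusion fails in block $u$ along a unit vector $z$, replace $S_u$ by $(I+\theta zz^{\mathsf T})^{1/2}S_u$. The singular values stay at least one, and $\Phi$ changes by at most
$$\theta(1-\theta)\kappa_u-\kappa_u\log(1+\theta)\le-\kappa_u\theta^2/2.$$
So the process stops after at most $4\log(R/b)/(\theta^2\min\kappa_u)$ steps. Each step increases $\log\|S\|$ by at most $\theta/2$. ∎

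### 2.4 What trimming cannot hide

The constraints of (2) can be tested against any quadratic forms, including forms that depend on the unknown scene.

**Lemma 5.** *Let $E'\subseteq E$, and let $\eta>0$ have tame reciprocal. Let $q_u$, $u\in V$, and $g_e$, $e\in E'$, be positive semidefinite forms with*
$$g_{ij}\le2q_i+2q_j,\qquad g_e\le Kr_e^0,\qquad\frac1{|E|}\sum_{e\in E'}g_e\ge(4\gamma+\eta)\sum_u\mu_uq_u.$$
*Then $Z[q_u]\le KJ^0$ for all $u$, with a new tame $K$.*

*Proof.* Let $Q=\sum_u\mu_uZ[q_u]$. The bad edges contribute at most $2\gamma Q$ to $|E|^{-1}\sum_eZ[g_e]$. For a good edge $e=ij$,
$$Z[g_e]\le K(Z-Z_e)[r_e^0]+2Z_e[q_i]+2Z_e[q_j].$$
By the vertex constraints of (2), the last two terms also contribute at most $2\gamma Q$ in total. Hence $\eta Q\le KJ^0/|E|$. ∎

For a space $W$ of functionals, define $\tau_e(W)=\sup\{Z_e[f^2]:f\in W,\ \|f\|\le1\}$.

**Lemma 6.** *Let $\dim W\le k$, and let $u\in V$.*

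*(i) We have $\sum_{e\ni u}\tau_e(W)\le k\gamma\deg u$.*

*(ii) Among the edges at $u$ for which $\Delta_e$ is near $W$, all but at most $(1+\frac{25}{24}k)\gamma\deg u$ have $\Delta_e$ negligible.*

*(iii) Suppose that for each admissible $s$ there is such a space $W$ with every $y_u$ near $W$. If $(1+\frac{25}{24}k)\gamma<\delta$, then (5) holds.*

*Proof.* (i) Take an orthonormal basis $f_1,\dots,f_{k'}$ of $W$ modulo its null vectors. Null vectors of $Z$ are null for $Z_e$, so $\tau_e\le\sum_tZ_e[f_t^2]$. Now sum over $e\ni u$ and use (2).

(ii) Discard the bad edges and those with $\tau_e\ge24/25$. By (i), their number obeys the stated bound. For a remaining edge, choose $f\in W$ with $\Delta_e-f$ negligible. By (7), $(Z-Z_e)[f^2]\le KJ^0$. Also $(Z-Z_e)[f^2]\ge\|f\|^2/25$. So $f$ and $\Delta_e$ are negligible.

(iii) By (ii), for each $s$ the functional $\Delta_e$ is negligible on a set $P_s\subseteq E$ that omits fewer than $\delta\deg u$ edges at each $u$. By Definition 1, a configuration violating no edge of $P_s$ is trivial. Lemma 3 shows that $x^\perp$ is negligible. ∎

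### 2.5 Cores and triangulation

A badly chosen scene can make some neighborhoods atypical. We set those vertices aside and recover them afterwards.

**Lemma 7.** *Let $G$ be a $\lambda$-expander with $\lambda^2\le\eta^3/6$ and $\eta\le1$. Let $\xi_u$ be vectors of norm at most one. There is a set $C\subseteq V$, whose complement has weight at most $\eta/2$ on each side, such that every $u\in C$ has two properties:*

- *At most $\eta\deg u$ neighbors of $u$ lie outside $C$.*
- *The average of $\xi_w\xi_w^{\mathsf T}$ over all neighbors $w$ of $u$ is within $\eta$, in Frobenius norm, of its $\mu$-mean over the opposite side.*

*Proof.* Let $R_0$ be the set where the second property fails. By (4), it has weight at most $\lambda^2/\eta^2$ on each side. Let $R_{t+1}$ consist of $R_0$ and the vertices with more than an $\eta$ fraction of their neighbors in $R_t$. These sets increase.

Suppose that $R_t$ has weight at most $\eta/2$ on each side. Applying (4) to its indicator bounds the weight of $R_{t+1}$ on each side by $\lambda^2/\eta^2+2\lambda^2/\eta\le\eta/2$. Take $C$ to be the complement of $\bigcup_tR_t$. ∎

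**Lemma 8.** *Let $G$ be a $\lambda$-expander, let $s$ be admissible, and let $\dim W\le k$. Let $h_u(x)\in\mathbb R^2$ be linear maps with $\Delta_{ij}=\det(h_i-h_j,\,y^0_i-y^0_j)$ on all edges. Suppose that:*

- *At each vertex $u$, at most $(1-\beta)\deg u$ edges are parallel to any one vector.*
- *The map $h_u$ is near $W$ for all $u$ outside a set $R$ of weight at most $m$ on each side.*
- *We have $m+\lambda+\big(1+\frac{25}{24}(k+2)\big)\gamma<\beta$.*

*Then every $h_u$ is near $W$.*

*Proof.* Suppose that $R$ is nonempty, and let $m'$ be its weight on the heavier side. By (3), at most $m'(m'+\lambda)|E|$ edges lie inside $R$. So some $u\in R$ has at most $(m+\lambda)\deg u$ neighbors in $R$.

For each other edge $e$ at $u$, the functional $\Delta_e$ is near the span of $W$ and the two coordinates of $h_u$. By Lemma 6(ii), more than $(1-\beta)\deg u$ of these edges have $\Delta_e$ negligible. Two of them are not parallel, and they remain so under $\Pi_s$. Solving the resulting $2\times2$ system shows that $h_u$ is near $W$. Remove $u$ from $R$ and repeat. ∎

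### 2.6 Nine degrees of freedom remain

The bipartite structure lets us balance the cameras and the structure points in two unrelated projective frames.

**Lemma 9.** *Let $G$ be a $\lambda$-expander, where $\lambda^2\le\eta^3/6$ and $4\gamma+5\eta\le\kappa\le1/3$. Let $s$ be admissible. There are sets $A'\subseteq A\subseteq V_\ell$ and $B'\subseteq B\subseteq V_s$, and a space $W$ of dimension at most $9$, such that the following hold. They also hold with the sides exchanged.*

*(i) We have $\mu(A)\ge1-2\kappa$ and $\mu(A\setminus A')\le\eta/2$. If $\kappa=1/3$ and the cameras are distinct, then $\mu(A)\ge2/3$.*

*(ii) Each $i\in A'$ has at least $(\mu(B)-2\eta)\deg i$ neighbors in $B$.*

*(iii) For $i\in A'$ and $j\in B$, the functional $\det(y_i,\,y^0_i-y^0_j)$ is near $W$.*

*(iv) For all $i\in A'$ and $j\in B'$, adjacent or not, $\Delta_{ij}$ is negligible.*

*Proof.* Let $X_u=(y^0_u,1)\in\mathbb R^3$. Choose a subspace $L_\ell\subseteq\mathbb R^3$ that maximizes
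$$\mu\{i:X_i\in L_\ell\}-\kappa\dim L_\ell.$$
The whole space gives $1-3\kappa\ge0$, so we can take $L_\ell\ne0$. Let $A=\{i:X_i\in L_\ell\}$. Then $\mu(A)\ge1-\kappa(3-\dim L_\ell)$. If $\kappa=1/3$ and the cameras are distinct, then $\dim L_\ell\ge2$, because $\mu_i\le\lambda<1/3$. This proves the bounds on $\mu(A)$.

Maximality gives (8) for the vectors $X_i$, $i\in A$, in the single block $L_\ell$. Apply Lemma 4 with $\theta=\eta/\kappa$. We obtain a map $S_\ell$, tame numbers $c_i=|S_\ell X_i|\ge1$ and unit vectors $\xi_i=S_\ell X_i/c_i$ with
$$\sum_{i\in A}\mu_i\xi_i\xi_i^{\mathsf T}\succeq(\kappa-\eta)I\quad\text{on }L_\ell.$$
Define $L_s,B,c_j,\xi_j$ in the same way for the points. Put $\xi_u=0$ outside $A\cup B$.

Take $C$ from Lemma 7, and let $A'=A\cap C$ and $B'=B\cap C$. This completes (i). Taking traces in Lemma 7 gives (ii). Lemma 7 also gives, for $i\in A'$,
$$\frac1{\deg i}\sum_{j\in B',\,j\sim i}\xi_j\xi_j^{\mathsf T}\succeq(\kappa-3\eta)I\quad\text{on }L_s,\tag{9}$$
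and symmetrically for $j\in B'$.

Now split
$$\Delta_{ij}=\det(y_i,\,y^0_i-y^0_j)+\det(y_j,\,y^0_j-y^0_i).$$
For fixed $i$ the first term is linear in $X_j$, and for fixed $j$ the second is linear in $X_i$. So there are linear maps $a_i(x)\in L_s$ and $b_j(x)\in L_\ell$ such that, on $A\times B$, the two terms equal $c_ic_j\langle a_i,\xi_j\rangle$ and $c_ic_j\langle\xi_i,b_j\rangle$. Define
$$M=\Big(\sum_{i\in A'}\mu_ia_i\xi_i^{\mathsf T}\Big)\Big(\sum_{i\in A'}\mu_i\xi_i\xi_i^{\mathsf T}\Big)^{-1},\qquad\tilde a_i=a_i-M\xi_i,\qquad\tilde b_j=b_j+M^{\mathsf T}\xi_j.$$
The inverse exists on $L_\ell$ because $\kappa>3\eta/2$. The entries of $M$ are functionals, and we let $W$ be their span. By construction,
$$\frac{\Delta_{ij}}{c_ic_j}=\langle\tilde a_i,\xi_j\rangle+\langle\xi_i,\tilde b_j\rangle,\qquad\sum_{i\in A'}\mu_i\tilde a_i\xi_i^{\mathsf T}=0.\tag{10}$$

Let $E'$ be the set of edges between $A'$ and $B'$, and let $g_{ij}=(\Delta_{ij}/c_ic_j)^2$. Put $q_i=|\tilde a_i|^2$ on $A'$, $q_j=|\tilde b_j|^2$ on $B'$, and $q_u=0$ elsewhere. Write $q=\sum_u\mu_uq_u$.

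Expand the square in $|E|^{-1}\sum_{E'}g_{ij}$. By (9), the two square terms contribute at least $(\kappa-3\eta)q$. The cross term is
$$\frac2{|E|}\sum_{ij\in E'}\big\langle\tilde a_i\xi_i^{\mathsf T},\ \xi_j\tilde b_j^{\mathsf T}\big\rangle.$$
By (3) and the mean-zero identity in (10), its absolute value is at most $\lambda q\le\eta q$. The total is therefore at least $(\kappa-4\eta)q\ge(4\gamma+\eta)q$.

Lemma 5 now shows that $\tilde a_i$ and $\tilde b_j$ are negligible on $A'$ and $B'$. Statement (iv) follows from (10). Statement (iii) follows from $a_i=\tilde a_i+M\xi_i$ and $b_j=\tilde b_j-M^{\mathsf T}\xi_j$. ∎

### 2.7 Proof of Theorem 2

**Case (a).** Apply Lemma 9 with $\eta=\delta/100$ and $\kappa=0.21\delta$. Each $i\in A'$ has at least $(1-0.44\delta)\deg i$ neighbors in $B$. By Lemma 2, two of the corresponding edges are not parallel. So Lemma 9(iii) shows that $y_i$ is near $W$. The same holds on $B'$.

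Apply Lemma 8 with $h_u=y_u$, $k=9$, $\beta=\delta$ and $m=0.425\delta$. Its numerical hypothesis holds because
$$0.425+0.001+12.5\cdot0.04<1.$$
So every $y_u$ is near $W$. This holds for each admissible $s$, and Lemma 6(iii) gives (5).

**A common step for cases (b) and (c).** In both cases, no two edges at a vertex are parallel. Suppose that we have linear maps $\alpha(x)\in\mathbb R$ and $w(x)\in\mathbb R^d$ such that $x_u-\alpha x_u^0-w$ is negligible outside a set of weight at most $m$ on each side. Suppose also that
$$m+2\lambda+\tfrac{37}{12}\gamma<1.\tag{11}$$
Apply Lemma 8 with $W=0$, $\beta=1-\lambda$ and $h_u=\Pi_s(x_u-\alpha x_u^0-w)$. Every $h_u$ is then negligible. Using $d$ admissible values of $s$ shows that $x_u-\alpha x_u^0-w$ is negligible for all $u$. Since $|x^\perp|^2\le\sum_u|x_u-\alpha x_u^0-w|^2$, we obtain (5).

**Case (b).** Apply Lemma 9 with $\eta=\varepsilon/4$ and $\kappa=1/3$. For each admissible $s$, we get sets $A'$ and $B'$ of weight at least $0.65$ such that $\Delta_{ij}$ is negligible on $A'\times B'$. Fix the pair of sets supplied by Lemma 3.

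Suppose that $x$ violates no pair in $A'\times B'$, and write $x_i-x_j=\alpha_{ij}(x^0_i-x^0_j)$. The four sides of a non-coplanar quadrilateral satisfy only one linear relation, namely that they close up. So the four numbers $\alpha_{ij}$ on any 4-cycle are equal. This is the qualitative content of [11, Lemma 2]. Any two pairs in $A'\times B'$ lie on a common 4-cycle, so $x$ agrees with a trivial configuration on $A'\cup B'$.

Fix a pair $ij\in A'\times B'$, and for a general $x$ put
$$\alpha=\frac{\langle x_i-x_j,\,x^0_i-x^0_j\rangle}{|x^0_i-x^0_j|^2},\qquad w=x_i-\alpha x^0_i.$$
By Lemma 3, $x_u-\alpha x_u^0-w$ is negligible on $A'\cup B'$. Condition (11) holds with $m=0.35$, which proves this case.

**Case (c).** Let $r=d+1$, $\eta=\varepsilon/4$ and $X_u=(x_u^0,1)\in\mathbb R^r$. Give $X_u$ the weight $\mu_u/2$, which is at most $1/r$. A subspace of dimension $k<r$ contains at most $k$ of these vectors. So (8) holds for a single block with $\kappa=1/r$.

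Lemma 4 with $\theta=1/r$ gives $S$ and unit vectors $\xi_u$. Their weighted second moment matrix has trace one and least eigenvalue at least $(r-1)/r^2$. Its largest eigenvalue is therefore at most $2/r$. Hence $\sum\mu_u\xi_u\xi_u^{\mathsf T}\preceq(4/r)I$ on each side. Take $C$ from Lemma 7. Around each vertex of $C$, the average of $\xi_w\xi_w^{\mathsf T}$ is at most $\zeta I$, where $\zeta=4/r+\eta$.

For $u\in C$, put
$$z_u=P_{\xi_u^\perp}S(x_u-w,\ \alpha),$$
and put $z_u=0$ elsewhere. Choose $w$ and $\alpha$, linear in $x$, so that $\sum_{i\in V_\ell}\mu_iz_i=0$. This is possible because $\sum_{i\in C\cap V_\ell}\mu_iP_{\xi_i^\perp}$ is positive definite.

Let $E'$ be the set of edges inside $C$, and define
$$q_u=|z_u|^2,\qquad g_{ij}=|(z_i-z_j)\wedge\xi_i\wedge\xi_j|^2=|S(x_i-x_j,0)\wedge\xi_i\wedge\xi_j|^2.$$
Then $g_{ij}\le2q_i+2q_j$. Also $g_e\le\|S\|^2r_e^0$, because $S(x^0_i-x^0_j,0)$ lies in the span of $\xi_i$ and $\xi_j$. Expanding the Gram determinant and using $z_u\perp\xi_u$ gives
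$$g_{ij}\ge|z_i-z_j|^2-2\langle\xi_i,\xi_j\rangle^2(q_i+q_j)-2\langle z_i,\xi_j\rangle^2-2\langle z_j,\xi_i\rangle^2.$$

Sum over $E'$, divide by $|E|$, and write $q=\sum_u\mu_uq_u$. By Lemma 7 and (3), the first term contributes at least $(1-\eta-\lambda)q$. The other terms subtract at most $4\zeta q$. The total is at least
$$(1-6\eta-16/r)\,q\ge(1-3.5\varepsilon)\,q\ge(4\gamma+\eta)\,q.$$
By Lemma 5, each $z_u$ is negligible.

For $u\in C$, the vector $S^{-1}z_u$ differs from $(x_u-w,\alpha)$ by a multiple of $(x_u^0,1)$. Subtract $x_u^0$ times its last coordinate from its first $d$ coordinates. The result is $x_u-w-\alpha x_u^0$, which is therefore negligible. Condition (11) holds with $m=1/32$, which proves this case.

**Case (d).** Now $G$ need not be an expander. We balance each vertex separately and show that only boundedly many directions lack a spectral gap. Fix an admissible $s$, and put $\kappa=\delta/5$.

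*Step 1: balancing.* Write $\Delta_e=\langle X_e,y\rangle$, where $X_e\in(\mathbb R^2)^V$ is supported at the ends of $e$. Give each $X_e$ the weight $1/|E|$. If $U_u\subseteq\mathbb R^2$ is nonzero, Lemma 2 gives at least $\delta\deg u$ edges at $u$ with $X_e\not\perp U_u$. Each edge is counted at most twice, and $\dim U_u\le2$. So (8) holds with $\kappa_u=\delta\mu_u/4$.

Apply Lemma 4 with $\theta=1/5$, and put $z_u=S_u^{-\mathsf T}y_u$. For $e=ij$,
$$D_e:=\frac{\Delta_e}{|SX_e|}=\langle\xi_{e,i},z_i\rangle+\langle\xi_{e,j},z_j\rangle,\qquad|\xi_{e,i}|^2+|\xi_{e,j}|^2=1.$$
At every vertex, $\sum_{e\ni u}\xi_{e,u}\xi_{e,u}^{\mathsf T}\succeq\kappa\deg(u)I$.

*Step 2: few large singular values.* Consider the bilinear form
$$\frac1{|E|}\sum_{e=ij}\langle\xi_{e,i},z_i\rangle\langle\xi_{e,j},z_j\rangle$$
on $L^2(V_\ell,\mu;\mathbb R^2)\times L^2(V_s,\mu;\mathbb R^2)$. Let $k$ be the number of its singular values above $\kappa/2$. We claim that
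$$k\le50/(\rho\delta^2).\tag{12}$$

Assume $k\ge1$. Collect the values at $u$ of the corresponding singular vectors in a $2\times k$ matrix $f_u$. On each side, $\sum\mu_uf_u^{\mathsf T}f_u=I_k$. Put $F_u=f_u^{\mathsf T}f_u/|f_u|$, with $F_u=0$ if $f_u=0$.

Since $|\xi_{e,i}||\xi_{e,j}|\le1/2$, summing the $k$ singular values gives $k\kappa\le|E|^{-1}\sum_{ij\in E}|f_if_j^{\mathsf T}|$. We also have
$$|f_if_j^{\mathsf T}|^2=|f_i||f_j|\langle F_i,F_j\rangle,\qquad\frac1{|E|}\sum_{ij\in E}|f_i||f_j|\le k.$$
Let $E_0$ be the edge set of $G_0$. The Cauchy–Schwarz inequality and $\langle F_i,F_j\rangle\ge0$ give
$$k\kappa^2\le\frac1{|E|}\sum_{ij\in E}\langle F_i,F_j\rangle\le\frac1{|E|}\sum_{ij\in E_0}\langle F_i,F_j\rangle.$$

The vertex weights of $G_0$ satisfy $\mu_u^0\le t\mu_u$, where $t=|E|/(\rho|E_0|)$. Hence $\sum\mu_u^0|F_u|^2\le tk$ on each side. For any $k\times k$ matrix $Y$ with $|Y|=1$, on each side,
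$$\sum\mu_u^0\langle F_u,Y\rangle\le\sum\mu_u^0|f_uY|\le\Big(t\sum\mu_u|f_uY|^2\Big)^{1/2}=\sqrt t.$$
So the $\mu^0$-mean of $F$ on each side has norm at most $\sqrt t$. Applying (3) in $G_0$ gives $k\kappa^2\le(1+\lambda k)/\rho$. Since $\lambda\le\rho\kappa^2/2$, this proves (12).

*Step 3: trimming.* Let $W$ be spanned by the inner products of $(z_i)_{i\in V_\ell}$ with the $k$ left singular vectors. Let $\pi$ be a linear projection of the space of functionals onto $W$, with kernel orthogonal to $W$ in our semi-inner product. Put $h_u=(1-\pi)z_u$, coordinatewise, and $D'_e=(1-\pi)D_e$. Then
$$D'_e=\langle\xi_{e,i},h_i\rangle+\langle\xi_{e,j},h_j\rangle,\qquad D_e'^2\le|h_i|^2+|h_j|^2.$$
Since $1-\pi$ annihilates $W$, the field $(h_i(x))_i$ is orthogonal to the $k$ left singular vectors for every $x$. With $Q=\sum_u\mu_uZ[|h_u|^2]$, Steps 1 and 2 therefore give
$$\frac1{|E|}\sum_e\|D'_e\|^2\ge\frac\kappa2\,Q=\frac\delta{10}\,Q.\tag{13}$$

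By Lemma 6(i), at most $(4k+1)\gamma\deg u$ edges at $u$ are bad or have $\tau_e(W)>1/4$. These edges contribute at most $(4k+1)\gamma Q$ to the left side of (13). For any other edge, (7) and $\|\pi D_e\|\le\|D_e\|$ give
$$\|D_e\|\le K\sqrt{J^0}+Z_e[D_e^2]^{1/2}\le K\sqrt{J^0}+Z_e[D_e'^2]^{1/2}+\tfrac12\|D_e\|.$$
It follows that
$$\|D'_e\|^2\le\|D_e\|^2\le KJ^0+8Z_e\big[|h_i|^2+|h_j|^2\big].$$
By (2), these edges contribute at most $KJ^0+8\gamma Q$.

We conclude that $\frac\delta{10}Q\le(4k+9)\gamma Q+KJ^0$. By (12), $(4k+9)\gamma\le209\delta/5000<\delta/20$. So every $h_u$ is negligible, and every $y_u=S_u^{\mathsf T}z_u$ is near $W$. Finally, $(1+\frac{25}{24}k)\gamma<\delta$, and Lemma 6(iii) gives (5). ∎

### 2.8 Random graphs are expanders with high probability

**Lemma 10.** *Let $0<\lambda\le1$, $N\ge2$ and $np\ge30\lambda^{-2}\log N$. With probability at least $1-4/N$, the bipartite Erdős–Rényi graph is a $\lambda$-expander with degrees at least $np/2$.*

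*Proof.* By Chernoff's bound, all degrees are at least half their means, except with probability $2Ne^{-np/8}$. The matrix Bernstein inequality [20, Theorem 1.6] gives
$$\mathbb P\big(\|\mathbf A-p\mathbf 1\mathbf 1^{\mathsf T}\|\ge t\big)\le2N\exp\Big(-\frac{t^2/2}{Np+t/3}\Big).$$
For $t=\lambda p\sqrt{nN}/2$, this is at most $2Ne^{-3\lambda^2np/32}$. Each of the two failure probabilities is at most $2/N$. Outside these events, $D_\ell^{-1/2}\mathbf AD_s^{-1/2}$ is within $\lambda$ of a matrix of rank one in operator norm, and all degrees are at least $np/2\ge1/\lambda$. ∎

### 2.9 Proof of Theorem 1

Apply Lemma 10 with $\lambda=\varepsilon^3/2500$. The resulting event depends only on $G_0$. On this event, each case of Theorem 1 satisfies the corresponding case of Theorem 2, and Lemma 1 finishes the proof. ∎

## 3 Limits of recovery

We first show that $\delta/2$ is the correct benchmark. The bound $1/4$ below comes from the usual cut argument, and it is stronger than the necessary condition $\gamma<1/2$ noted in [11].

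**Proposition 1.** *Let $G$ have minimum degree $D\ge3$.*

*(i) If $\gamma<\delta/2$, the observations determine the scene.*

*(ii) If $\gamma\ge\delta/2+1/(2D)$, some observations are consistent at level $\gamma$ with both $x^0$ and an inequivalent scene.*

*(iii) For every scene, $\delta\le1/2+1/D$. So no method succeeds at level $1/4+1/D$.*

*Proof.* (i) A second consistent scene violates at most $2\gamma\deg u$ edges at each $u$, so it is trivial. Its scale is positive because the two scenes have the same direction on some edge.

(ii) Let $x$ attain the margin, and put $x'=x^0+tx$ for a small $t>0$. Then $x'$ is an inequivalent scene with the same directions as $x^0$ on all edges not violated by $x$.

Split each vertex into copies that each meet two violated edges, apart from at most one copy that meets one. The violated edges now form paths and even cycles, so we can color them red and blue alternately. Each original vertex $u$ meets at most $(\delta\deg u+1)/2$ edges of either color. Report the directions of $x'$ on blue edges and those of $x^0$ on all other edges.

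(iii) Stiebitz [19] proved that if $\deg u\ge a(u)+b(u)+1$ for all $u$, with $a$ and $b$ nonnegative integers, then the vertices split into two nonempty parts whose internal degrees are at least $a(u)$ and $b(u)$ respectively. Take $a(u)=b(u)=\lfloor(\deg u-1)/2\rfloor$. Let $x$ be zero on one part and a nonzero constant on the other. Each part contains an edge, so $x$ is nontrivial. It violates at most $\deg u/2+1$ edges at each $u$. ∎

Next we show that ShapeFit has no guarantee of the kind in Theorem 1. It minimizes $\sum_E|P_{v_{ij}^\perp}(x_i-x_j)|$ over centered configurations with $\sum_E\langle x_i-x_j,v_{ij}\rangle=1$.

**Proposition 2.** *On every graph with minimum degree at least two, there is a scene in general position that ShapeFit fails to recover when one observation is corrupted.*

*Proof.* Place two structure points $j$ and $j'$ at $Lz$ and $Lz'$, where $z$ and $z'$ are generic unit vectors. Fix all other locations generically. Replace one observation of $j'$ by a unit vector orthogonal to $z'$.

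Consider the ratio of the objective to the normalizing sum as $L\to\infty$. At the true scene, it tends to $1/(\deg j+\deg j'-1)$. At the configuration with $x_j=z$ and all other locations zero, it tends to $0$. The ratio is invariant under translation and positive scaling, so the true scene is not optimal for large $L$. ∎

Some gaps remain. We do not know whether the exact threshold $\delta/2$ can be reached in polynomial time for every scene. In particular, there is a gap between $1/12$ and $1/4$ in dimension three. The required degrees are large constants, and the noise constant depends on the scene. Program (2) is also far larger than ShapeFit, and we have not tested it numerically.
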